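# POOR CONVEXITY AND THE EXISTENCE OF APPROXIMATE NASH EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $\mathcal F$ be a uniformly bounded, pairwise poorly convex family of lower semicontinuous functions on a compact convex subset of $\mathbb R^n$. We prove that all games with finitely many players whose loss functions are finite mixtures of members of $\mathcal F$ have $\varepsilon$-equilibria for every $\varepsilon>0$ if and only if, for every $\varepsilon>0$, some finite set contains an $\varepsilon$-minimizer of each such mixture. The condition holds if the members of $\mathcal F$ are continuous or if $n=1$, and then strategies with at most $n+1$ atoms suffice. It can fail in the plane, where we construct a two-person game of this class with no mixed $\varepsilon$-equilibrium for small $\varepsilon$.

2020 *Mathematics Subject Classification*: 91A10, 26B25, 52A35, 47H10.

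*Key words and phrases*: pairwise poorly convex family, discontinuous game, $\varepsilon$-equilibrium, finite support, approximate fixed point.

**1. Introduction.** Bohnenblust, Karlin and Shapley (1950) discovered that convexity in a zero-sum game leads to optimal strategies with small supports. For non-zero-sum games on the unit square, equilibria or $\varepsilon$-equilibria with two-point supports were found under related assumptions by Parthasarathy and Raghavan (1975) and Radzik (1993, 2014). The last of these papers introduced poor convexity, and Radzik (2020) carried it over to $\mathbb R^n$.

For zero-sum games, Radzik (2020, Theorem 17) obtains an existence theorem. His non-zero-sum results (Theorems 15 and 16) are conditional: they simplify an equilibrium that is assumed to exist. Whether poor convexity itself yields equilibria, even approximate ones, is not decided there.

The general theory of discontinuous games does not decide it either. Bounded games need not have $\varepsilon$-equilibria (Sion and Wolfe (1957)). Theorems such as that of Reny (1999) restrict the dependence of payoffs on the opponents' strategies, while Khan, Pedersen and Stinchcombe (2026) pass to finitely additive strategies. The result closest to ours is the sufficient condition of Tijs (1981): $\varepsilon$-equilibria exist when approximate best replies can always be found in finite sets.

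In this paper we study games with bounded losses and compact convex strategy sets of finite dimension. Each player's loss functions are lower semicontinuous in his own strategy and form a pairwise poorly convex family. No continuity in the opponents' strategies is assumed. We prove three results.

(i) For such a family, Tijs's condition is also *necessary*. If it fails, there is a game with finitely many players, all of whose loss functions are mixtures of members of the family, that has no $\varepsilon$-equilibrium for small $\varepsilon$ (Theorem 2).

(ii) The condition holds if the loss functions are continuous in the player's own strategy, or if his strategy set is an interval. When one of these applies to all players but one, there are $\varepsilon$-equilibria with supports bounded sharply in terms of the dimensions (Theorem 1).

(iii) All games of our class on given strategy sets have $\varepsilon$-equilibria for every $\varepsilon>0$ if and only if at most one of the sets has dimension greater than one (Theorems 3 and 4).

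Result (i) is a counterpart for games of the theorem of Lin and Sternfeld (1985) that a noncompact closed convex subset of a Banach space admits a Lipschitz self-map without approximate fixed points. Result (iii) separates poor convexity from convexity, since bounded convex losses give $\varepsilon$-equilibria in every finite dimension.

Section 2 collects definitions and classical results. Section 3 contains the existence theorem. Section 4 constructs a map without approximate fixed points, which is used in Section 5 to prove the main theorem. Section 6 describes a pairwise poorly convex family on the disc, and Section 7 applies it to two-person games.

**2. Preliminary notions and definitions.** Throughout, $X$ is a nonempty compact convex subset of a euclidean space, and $\operatorname{conv}\mathcal F$ is the set of finite convex combinations of members of $\mathcal F$. For a bounded function $f$, the points of
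$$M(f,\eta)=\{x: f(x)\le \inf f+\eta\}$$
are its *$\eta$-minimizers*. By Markov's inequality, for a probability distribution $\mu$,
$$\int f\,d\mu\le\inf f+\varepsilon\quad\Longrightarrow\quad \mu(M(f,\eta))\ge 1-\varepsilon/\eta. \tag{1}$$

The first part of the next definition restates Definition 5 of Radzik (2020).

**DEFINITION 1.** A family $\mathcal F$ of functions on $X$ is *pairwise poorly convex* if, for any two of its members and any point $u_2$ of an open segment $(u_1,u_3)$ with $u_1,u_3\in X$, there is a $p\in(0,1)$ such that both members satisfy
$$f(u_2)\le p f(u_1)+(1-p)f(u_3). \tag{2}$$
It is *admissible* if, in addition, it is uniformly bounded and its members are lower semicontinuous.

To keep the convex terminology, we let the players minimize losses. The payoffs $K_i$ of Radzik (2020) correspond to $-L_i$.

**DEFINITION 2.** A *game* consists of nonempty sets $X_1,\dots,X_N$ and bounded functions $L_1,\dots,L_N$ on their product. The *loss family* of player $i$ is $\mathcal F_i=\{L_i(\cdot,x_{-i})\}$, where $x_{-i}$ runs over the strategies of the others. A profile $\mu$ of independent mixed strategies is an *$\varepsilon$-equilibrium* if
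$$L_i(\mu)\le\inf_{x\in X_i}L_i(x,\mu_{-i})+\varepsilon\quad\text{for all } i.$$
The game is *solvable* if it has a finitely supported $\varepsilon$-equilibrium for every $\varepsilon>0$. It is *strongly unsolvable* if its losses are Borel and, for some $\varepsilon>0$, it has no $\varepsilon$-equilibrium even among Borel probability distributions.

**DEFINITION 3.** A uniformly bounded family $\mathcal F$ on $X$ is *finitely dominated* if for every $\varepsilon>0$ some finite subset of $X$ meets $M(f,\varepsilon)$ for all $f\in\operatorname{conv}\mathcal F$. It is *locally dominated* if for every $x\in X$ and $\delta>0$ there are an $s\in X$ with $|s-x|<\delta$ and a neighbourhood $V$ of $x$ in $X$ such that
$$g(s)\le g(z)+\delta\quad\text{for all } g\in\mathcal F,\ z\in V. \tag{3}$$

Inequality (3) passes to mixtures. By compactness, a locally dominated family is therefore finitely dominated.

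Besides Nash's theorem for finite games and Ramsey's theorem, we use the following results.

**PROPOSITION 1** (Radzik (2020, Lemma 2)). *If $\mathcal F$ is pairwise poorly convex, then every member of $\operatorname{conv}\mathcal F$ is quasi-convex.*

**PROPOSITION 2** (Browder (1968)). *Let $T(x)$, $x\in X$, be nonempty convex subsets of $X$ such that $\{x: t\in T(x)\}$ is open in $X$ for each $t$. Then $x\in T(x)$ for some $x$.*

**PROPOSITION 3** (Lebesgue). *If $\dim X=n$, every open cover of $X$ has a finite open refinement in which no point belongs to more than $n+1$ sets.*

**PROPOSITION 4** (Alon and Kleitman (1992)). *Let $p\ge n+1$. If among any $p$ members of a family of nonempty compact convex sets in $\mathbb R^n$ some $n+1$ have a common point, then a finite set meets all members of the family.*

**PROPOSITION 5** (Lovász; see Bárány (1982)). *Let $P_0,\dots,P_n$ be finite families of compact convex sets in $\mathbb R^n$. If every choice of one set from each family has a common point, then all sets in some $P_i$ have a common point.*

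**3. Existence of approximate equilibria with small supports.** The first lemma shows that a single member of a pairwise poorly convex family controls the increments of all the others.

**LEMMA 1.** *Let $\mathcal F$ be pairwise poorly convex with values in $[0,1]$. Let $s$ lie on the segment $[a,z]\subset X$, and let $f\in\mathcal F$ satisfy $f(a)<f(s)$. Then*
$$g(s)-g(z)\le 2\,\frac{f(z)-f(s)}{f(s)-f(a)}\quad\text{for all } g\in\mathcal F.$$

*Proof.* Put $t=(f(s)-f(a))/2$. By Proposition 1, $h=f+tg$ is quasi-convex. Since $h(a)\le f(a)+t<f(s)\le h(s)$, we must have $h(s)\le h(z)$, which is the assertion. ■

**LEMMA 2.** *A uniformly bounded pairwise poorly convex family $\mathcal F$ on $X$ is locally dominated in each of the following cases:*

- (A) *its members are continuous;*
- (B) *its members are convex;*
- (C) *$\dim X\le1$ and its members are lower semicontinuous.*

*Proof.* We may assume that the values lie in $[0,1]$ and that $\delta<1$. Fix $x\in X$. If $x$ minimizes every member of $\mathcal F$, take $s=x$. Otherwise $f(a)<f(x)$ for some $f\in\mathcal F$ and $a\in X$.

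(A) By continuity we may take $a$ in the relative interior of $X$, with $f\le f(x)-2c$ on a ball $B\subset X$ of the affine hull of $X$ centred at $a$, where $c>0$. Let $W$ be a neighbourhood of $x$ on which $|f-f(x)|\le c\delta/4$. Choose $t\in(0,1)$ so small that $s=(1-t)x+ta$ lies in $W$ and $|s-x|<\delta$.

For $z\in W$ close enough to $x$, the point $a_z=a+(1-t)(x-z)/t$ belongs to $B$, and $s=(1-t)z+ta_z$. As $f(s)-f(a_z)\ge c$ and $f(z)-f(s)\le c\delta/2$, Lemma 1 gives (3).

(B) Define $s$ and $a_z$ in the same way, with any relative interior point $a$ and a small $t\le\delta$. Then $g(s)\le(1-t)g(z)+t\le g(z)+\delta$.

(C) By symmetry let $a>x$. Quasi-convexity gives $f\le f(x)$ on $[x,a]$, so by lower semicontinuity $f$ is right-continuous at $x$. By Lemma 1, for each $\delta>0$, every $s>x$ close enough to $x$ satisfies
$$g(s)\le g(z)+\delta\quad\text{for all } g\in\mathcal F,\ z\in[x,s]. \tag{4}$$
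If $g(x)\le g(z)$ for all $g\in\mathcal F$ and $z<x$, this proves (3) with $V=\{z<s\}$.

Otherwise the mirror image of (4) holds as well. Applying it with $g=f$ and $z=x$ shows that $\limsup_{t\uparrow x}f(t)\le f(x)$. Thus $f$ is continuous at $x$, and Lemma 1 extends (4) to all $z<x$ near $x$. ■

**THEOREM 1.** *Consider a game with $N\ge2$ players. For each $i<N$, let $X_i$ be compact and convex of dimension $n_i$, and let $\mathcal F_i$ be pairwise poorly convex and satisfy one of* (A)–(C). *The set $X_N$ and the bounded function $L_N$ are arbitrary. Then for every $\varepsilon>0$ there is a finitely supported profile $\mu$ such that:*

- (a) *every atom of every $\mu_i$ is an $\varepsilon$-minimizer of $L_i(\cdot,\mu_{-i})$;*
- (b) *for $i<N$, the support of $\mu_i$ has at most $n_i+1$ points and diameter at most $\varepsilon$;*
- (c) *the support of $\mu_N$ has at most $n_1+\dots+n_{N-1}+1$ points.*

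*In particular, the game is solvable.*

*Proof.* We begin with an observation. Let sets $A(z)$ be attached to the points $z$ of an $n$-dimensional compact convex set, and suppose each point has a neighbourhood on which these sets share an element. Proposition 3 and a partition of unity then give distributions $\mu(z)$ on a fixed finite set, continuous in $z$, such that $\mu(z)$ has at most $n+1$ atoms, all in $A(z)$.

Put $\delta=\varepsilon/4$. For $i<N$, Lemma 2 lets us apply the observation to
$$A_i(z_i)=\{s\in X_i: |s-z_i|<2\delta,\ g(s)\le g(z_i)+\delta\text{ for all } g\in\mathcal F_i\}.$$
We obtain distributions $\mu_i(z_i)$ satisfying (b).

Let $Z=X_1\times\dots\times X_{N-1}$ and $c_N(z,y)=L_N(\mu_1(z_1),\dots,\mu_{N-1}(z_{N-1}),y)$. Since $L_N$ is bounded, $c_N$ is continuous in $z$ uniformly in $y$. The observation therefore applies on $Z$ to
$$A_N(z)=\{y: c_N(z,y)<\inf c_N(z,\cdot)+\delta\}$$
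and gives $\mu_N(z)$ satisfying (c).

For $i<N$, let $c_i(z,t)$ be the loss of player $i$ when he plays $t$ and the others use the distributions attached to $z$. Then $c_i(z,\cdot)\in\operatorname{conv}\mathcal F_i$, and $c_i$ is continuous in $z$ uniformly in $t$. By Proposition 1, the sets
$$T(z)=\prod_{i<N}\{t\in X_i: c_i(z,t)<\inf c_i(z,\cdot)+\delta\}$$
satisfy the assumptions of Proposition 2. Choose $z\in T(z)$. For $i<N$, every atom $s$ of $\mu_i(z_i)$ satisfies
$$c_i(z,s)\le c_i(z,z_i)+\delta\le\inf c_i(z,\cdot)+2\delta.$$
The atoms of $\mu_N(z)$ lie in $A_N(z)$. This proves (a). ■

**REMARK 1.** In case (B), solvability without the bounds on supports is an easy consequence of Tijs (1981). For two players on the unit square, two-point results of this type are due to Radzik (1993, 2014).

**EXAMPLE 1.** None of the bounds on the number of atoms can be lowered. For $i<N$ let $X_i$ be the unit ball of $\mathbb R^{n_i}$, $n_i\ge1$, and put $n=\sum n_i$. Let $X_N$ be the vertex set of a regular simplex inscribed in the unit sphere of $\mathbb R^n=\prod\mathbb R^{n_i}$. Fix such a simplex in each $\mathbb R^{n_i}$ too, and let $q_i(x_i)$ be its first vertex having the largest inner product with $x_i$. With $q=(q_i)_{i<N}$, define
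$$L_i(x,y)=|x_i-y_i|^2\quad(i<N),\qquad L_N(x,y)=\langle q(x),y\rangle.$$

In an $\varepsilon$-equilibrium put $z=\mathbb Ey$ and $Q=\mathbb Eq(x)$. Then $\mathbb E|x_i-z_i|^2\le\varepsilon$. For some $c>0$ we always have $\langle q(x),x\rangle\ge c|x|$ and $\min_y\langle Q,y\rangle\le-c|Q|$. Hence
$$c|z|-O(\sqrt\varepsilon)\le\langle Q,z\rangle\le\varepsilon-c|Q|,$$
so $z$ and $Q$ tend to zero with $\varepsilon$. For small $\varepsilon$, this forces $y$ to take all its $n+1$ values and each $q_i(x_i)$ all its $n_i+1$ values.

**4. A map without approximate fixed points.** Let $C$ be the set of pairs $[u,r]$, with $u\in\mathbb R$ and $0\le r\le1$, in which all pairs $[u,0]$ are identified with one point $o$. We call $r$ the *radius*. Put $e(u,u')=\min\{1,|u-u'|\}$ and
$$d([u,r],[u',r'])=|r-r'|+\min\{r,r'\}\,e(u,u').$$

This is a metric. Indeed, let $\rho=\min\{r,r'\}$, and let an intermediate point have radius $r''$. If $r''\ge\rho$, the triangle inequality follows from that for $e$. If $r''<\rho$, the radial terms gain $2(\rho-r'')$ and the other terms lose at most $\rho-r''$. We also have
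$$\max\{r,r'\}\,e(u,u')\le d([u,r],[u',r'])\le\max\{r,r'\}. \tag{5}$$

For $0\le t\le1$ write $t[u,r]=[u,tr]$. Then $d(tx,tx')=t\,d(x,x')$ and $d(tx,t'x)\le|t-t'|$.

To check that a map on $C$ is $\lambda$-Lipschitz, it is enough to check two things: it is $\lambda$-Lipschitz in $r$ for fixed $u$, and its values at $[u,r]$ and $[u',r]$ are at most $\lambda r\,e(u,u')$ apart.

The next construction is in the spirit of the fixed-point-free maps of cones in Knill (1967). Here we need a Lipschitz map whose displacement is bounded away from zero.

**LEMMA 3.** *There is an $8$-Lipschitz map $\varphi:C\to C$ with $d(x,\varphi(x))\ge1/12$ for all $x\in C$.*

*Proof.* Let $a(u)=\min\{1,(u-1)^+\}$, $b(u)=(u-2)^+$ and $c(u)=\min\{3,u^++1\}$, so that $b(u)+c(u)=u^++1$. Define
$$\varphi[u,r]=\begin{cases}[0,\ 1-4r\,a(u)], & 0\le r\le 1/4,\\ [b(u),\ 1-(2-4r)a(u)], & 1/4\le r\le1/2,\\ [b(u)+(2r-1)c(u),\ 1], & 1/2\le r\le1.\end{cases}$$
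The value at $r=0$ does not depend on $u$. The formulas agree at $r=1/2$, and also at $r=1/4$, because $b(u)>0$ implies $a(u)=1$.

For fixed $u$, the three pieces are Lipschitz in $r$ with constants $4$, $4$ and $6$. For fixed $r$, replacing $u$ by $u'$ moves the image by at most $4re$, $2e$ and $e$, respectively, where $e=e(u,u')$. Each bound is at most $8re$ on the corresponding range of $r$. So $\varphi$ is $8$-Lipschitz.

Now let $x=[u,r]$ and $\varphi(x)=[u',r']$.

CASE 1: $r\le1/2$ and $u\le1$. Then $r'=1$, and the distance is at least $1/2$.

CASE 2: $r\le1/2$ and $u\ge1$. Then $u-u'\ge1$, so by (5) the distance is $\max\{r,r'\}$. This is at least $1/5$, since $r<1/5$ implies $r'\ge1-4r>1/5$.

CASE 3: $r\ge1/2$. Then $r'=1$, which settles the case $r\le11/12$. For $r>11/12$ we have $u'-u\ge1-6(1-r)\ge1/2$, and by (5) the distance is at least $1/2$. ■

**5. Main theorem on solvable games.**

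**THEOREM 2.** *For an admissible family $\mathcal F$ on a compact convex set $X\subset\mathbb R^n$, the following are equivalent:*

- (a) *every game in which each player has strategy set $X$ and a loss family contained in $\operatorname{conv}\mathcal F$ is solvable;*
- (b) *every game in which this holds for all players with at most one exception is solvable;*
- (c) *$\mathcal F$ is finitely dominated.*

*If* (c) *fails, then some game of the kind described in* (a) *is strongly unsolvable.*

We first prove a lemma. The first half of its proof establishes an infinite $(p,q)$-theorem, of the kind obtained by Jung and Pálvölgyi (2024); we include the argument for completeness.

**LEMMA 4.** *If an admissible family $\mathcal F$ is not finitely dominated, then there are $\delta>0$ and $g_k\in\operatorname{conv}\mathcal F$, $k\in\mathbb Z$, such that the sets $M(g_k,\delta)$ are pairwise disjoint.*

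*Proof.* The sets $M(f,\varepsilon)$, $f\in\operatorname{conv}\mathcal F$, are nonempty, compact and convex. For some $\varepsilon>0$, no finite set meets them all. By Proposition 4 there are finite sets $P_t\subset\operatorname{conv}\mathcal F$ with $|P_t|\to\infty$ such that, for each $t$, no $n+1$ of the sets $M(f,\varepsilon)$, $f\in P_t$, have a common point.

We use the following Ramsey-type fact. Suppose the tuples in $P_{t_1}\times\dots\times P_{t_k}$, $t_1<\dots<t_k$, are given two colours. Then we can pass to a subsequence and to subsets, with sizes still tending to infinity, so that all tuples have the same colour.

For $k=1$ this is the pigeonhole principle. For $k>1$, fix the sets one at a time, the $j$th having at least $j$ elements. After fixing $j$ sets, classify the elements of the later sets by the colours they form with the $(k-1)$-tuples from the fixed sets. There are finitely many classes. Keep one whose size tends to infinity along a subsequence, and discard everything else in the later sets. In the resulting sequence the colour of a tuple does not depend on its last entry, so induction applies.

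Take $k=n+1$, and colour a tuple according to whether its sets $M(f,\varepsilon)$ have a common point. By Proposition 5, the surviving colour is "no common point". Choosing one function from each set, we get a sequence $(f_t)$ such that no $n+1$ of the sets $M(f_t,\varepsilon)$ intersect.

Put $\varepsilon_{n+1}=\varepsilon$ and $\varepsilon_k=\varepsilon_{k+1}/(2k)$ for $k=n,\dots,1$. By Ramsey's theorem we may assume that, for each $k\le n+1$, either every $k$ of the sets $M(f_t,\varepsilon_k)$ intersect or no $k$ of them do. The first alternative holds for $k=1$ and the second for $k=n+1$. Fix $k$ such that the first holds for $k$ and the second for $k+1$.

Split $(f_t)$ into blocks of length $k$, and let $g$ be the average over a block. The average of $f_t-\inf f_t$ over the block has infimum at most $\varepsilon_k$, so it is at most $2\varepsilon_k$ on $M(g,\varepsilon_k)$. Hence $M(g,\varepsilon_k)\subset M(f_t,\varepsilon_{k+1})$ for every $t$ in the block. Since $2k\ge k+1$, different blocks give disjoint sets $M(g,\varepsilon_k)$. It remains to take $\delta=\varepsilon_k$ and index the blocks by $\mathbb Z$. ■

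*Proof of Theorem 2.* The implication (b)⇒(a) is trivial.

The implication (c)⇒(b) is the argument of Tijs (1981). Restrict all players but the exceptional one to the finite set in Definition 3. The loss functions $L_N(\cdot,y)$ of the remaining player are then a bounded subset of a finite-dimensional space. Restrict him to strategies giving a finite $\varepsilon$-net of this subset in the maximum norm. A Nash equilibrium of the resulting finite game is an $\varepsilon$-equilibrium of the original one.

Suppose now that (c) fails. Normalize the values of $\mathcal F$ to $[0,1]$, and take $g_k$ and $\delta<1$ from Lemma 4. We build a strongly unsolvable game from groups of players that act as computing devices, an idea familiar from Daskalakis, Goldberg and Papadimitriou (2009).

The *input* of a device is a Borel function of the strategies of players outside it, and determines the losses of its members. Its *output* is a fixed Borel function of its members' strategies. Probabilities and expectations refer to an $\varepsilon$-equilibrium of the completed game. "With high probability" (w.h.p.) means with probability tending to $1$ as $\varepsilon\to0$, uniformly over such equilibria.

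STEP 1: *Registers.* A register is one player. For an integer input $K$, his loss at $x$ is $g_K(x)$. His output is $k$ if $x\in M(g_k,\delta)$, and $0$ if there is no such $k$.

Suppose $\mathbb P(K=k)\ge1-\delta/4$. Then his expected loss function differs from $g_k$ by at most $\delta/4$, so its $\delta/2$-minimizers lie in $M(g_k,\delta)$. By (1), the output is $k$ w.h.p.

STEP 2: *Meters.* For every $\beta>0$ we construct a device with an input $W\in[0,1]$ and an output $\widehat W$ such that $|\widehat W-\mathbb EW|\le\beta$ w.h.p.

Let $f_t=(1-t)g_0+tg_1$ and $\psi(t)=\min f_t$ for $0\le t\le1$. The function $\psi$ is continuous and concave. Since $M(g_0,\delta)$ and $M(g_1,\delta)$ are disjoint, $2\psi(1/2)>\psi(0)+\psi(1)$. Choose $c$ close to $\psi(1)-\psi(0)$ and different from the countably many slopes of linear pieces of $\psi$. Then $\Psi(t)=\psi(t)-ct$ has a unique maximizer $t_0$, and $0<t_0<1$. Put $\kappa=\min\{t_0,1-t_0\}$ and $H=g_1-g_0-c$.

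The meter has $m\ge2/\beta$ players. Player $j$, $1\le j\le m$, has loss function $f_{t_0+\kappa(W-j/m)}$. His expected loss function is therefore $f_{t_j}$, where $t_j=t_0+\kappa(\mathbb EW-j/m)$.

Choose $\sigma>0$ such that $\Psi(t)\le\Psi(t_0)-2\sigma$ whenever $|t-t_0|\ge\kappa/m$. By (1), w.h.p. each strategy $x_j$ is a $\sigma$-minimizer of $f_{t_j}$. If so, and if $|\mathbb EW-j/m|\ge1/m$, then
$$(t_j-t_0)H(x_j)=[f_{t_j}(x_j)-ct_j]-[f_{t_0}(x_j)-ct_0]\le\Psi(t_j)+\sigma-\Psi(t_0)<0.$$
For these $j$, we thus have $H(x_j)<0$ exactly when $j/m<\mathbb EW$. Hence $\widehat W=m^{-1}\#\{j:H(x_j)<0\}$ is within $2/m$ of $\mathbb EW$ w.h.p.

STEP 3: *Followers.* Put $\gamma=(\delta/1120)^2$. We construct a device with an input $T\in C$ and an output $Z\in C$ that has two properties.

- (F1) If $\varepsilon$ is small, there is a point $z\in C$ with $\mathbb E\,d(Z,z)\le5\gamma$.
- (F2) If $\mathbb E\,d(T,p)\le40\gamma$ for a point $p\in C$, then $d(Z,p)\le2\sqrt\gamma$ w.h.p.

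For $x=[u,r]$, with the convention $u=0$ when $x=o$, put
$$\zeta(x)=r\exp(\pi iu/5),\qquad K_j(x)=\lfloor u+j/3\rfloor\quad(j=0,1,2).$$
The map $\zeta$ is $2$-Lipschitz. For a complex number $\xi$ and an integer $K$, let $\Delta(\xi,K)=[u,\min\{1,|\xi|\}]$, where $u\in(K-5,K+5]$ and $\xi=|\xi|\exp(\pi iu/5)$.

A *copier* consists of two meters and three registers. The meters receive the rescaled real and imaginary parts of $\zeta(T)$, and produce $\widehat\zeta$ with $|\widehat\zeta-\mathbb E\zeta(T)|\le\gamma^2$ w.h.p. The registers receive $K_0(T),K_1(T),K_2(T)$. The output of the copier is $\Delta(\widehat\zeta,\widehat K)$, where $\widehat K$ is the median of the registers' outputs.

A follower consists of two disjoint copiers with input $T$ and outputs $Y,Y'$, and one further meter. This meter has input $d(Y,Y')$, accuracy $\gamma^2$ and output $\widehat\theta$. Let $\chi$ equal $1$ on $[0,\gamma]$, equal $0$ on $[2\gamma,1]$, and be linear in between. The output of the follower is
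$$Z=\chi(\widehat\theta)\,Y.$$

To prove (F1), put $\theta=\mathbb E\,d(Y,Y')$. As $Y$ and $Y'$ are independent, $\mathbb E\,d(Y,y)\le\theta$ for some $y\in C$. Also $|\chi(\widehat\theta)-\chi(\theta)|\le\gamma$ w.h.p. Therefore
$$\mathbb E\,d(Z,\chi(\theta)y)\le\gamma+\chi(\theta)\theta+o(1)\le3\gamma+o(1).$$

To prove (F2), let $p=[u_p,r_p]$. In both copiers $|\widehat\zeta-\zeta(p)|\le81\gamma\le\sqrt\gamma/2$ w.h.p. If $r_p<\sqrt\gamma$, then w.h.p. both $Z$ and $p$ have radius at most $2\sqrt\gamma$, and (5) gives the claim.

Let $r_p\ge\sqrt\gamma$. By (5) and Markov's inequality, the first coordinate of $T$ lies within $1/7$ of $u_p$ with probability at least $1-280\sqrt\gamma=1-\delta/4$. At least two of the functions $K_j$ are constant on that interval. By Step 1, $|\widehat K-u_p|\le1$ w.h.p. in both copiers.

On the disc $|\xi-\zeta(p)|\le r_p/2$, the argument of $\xi$ differs from that of $\zeta(p)$ by at most $\pi/6$. So on this disc $\Delta(\cdot,K)$ is the same map for all $K$ with $|K-u_p|\le1$, and it sends $\zeta(p)$ to $p$. It is $4$-Lipschitz there, because
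$$\min\{|\xi|,|\xi'|\}\,|\arg\xi-\arg\xi'|\le\tfrac\pi2|\xi-\xi'|.$$
Hence w.h.p. $d(Y,p)\le324\gamma\le2\sqrt\gamma$ and $d(Y,Y')\le8\gamma^2$. It follows that $\theta\le8\gamma^2+o(1)$, so w.h.p. $\widehat\theta\le\gamma$ and $Z=Y$. This proves (F2).

STEP 4: *The game.* Take two disjoint followers with outputs $Z_1$ and $Z_2$. Give the first the input $Z_2$, and the second the input $\varphi(Z_1)$. The losses of this game are Borel, and all its loss families lie in $\operatorname{conv}\mathcal F$.

Suppose it has $\varepsilon$-equilibria for arbitrarily small $\varepsilon$. In such an equilibrium let $z_1,z_2$ be the points given by (F1). Then $\mathbb E\,d(Z_2,z_2)\le5\gamma$ and $\mathbb E\,d(\varphi(Z_1),\varphi(z_1))\le40\gamma$, so (F2) applies to both followers. Consequently,
$$d(z_1,\varphi(z_1))\le d(z_1,z_2)+d(z_2,\varphi(z_1))\le10\gamma+4\sqrt\gamma+o(1).$$
For small $\varepsilon$ the right side is less than $1/12$, contrary to Lemma 3. So the game is strongly unsolvable, and (a) fails. ■

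**6. A pairwise poorly convex family on the disc.** We now show that an admissible family in the plane need not be finitely dominated.

Let $D=\{\xi_1^2+\xi_2^2\le1\}$ and $o=(0,1)$. The projective map
$$u=\frac{\xi_1}{1-\xi_2},\qquad v=\frac2{1-\xi_2}$$
takes $D\setminus\{o\}$ onto $\{v\ge u^2+1\}$. It takes segments avoiding $o$ to segments, and segments ending at $o$ to vertical half-lines. Convergence to $o$ means $v\to\infty$.

Put $w=v-u^2$ and $r=w^{-1/2}$, with $r(o)=0$. The coordinates $[u,r]$ identify $D$ with $C$. Topological terms below refer to the euclidean topology of $D$. It agrees with the topology of $d$ away from $o$, and $d$-convergence implies euclidean convergence. In particular, $\varphi$ is continuous on $D\setminus\{o\}$.

Parametrize the image of a segment of $D$ affinely by $t$, with $t=\infty$ at $o$ if the segment ends there, and set
$$\tau(t)=\int_0^t w^{-3/2}\,dt'.$$
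This parameter is continuous, strictly increasing and finite, also at $o$. Call a function on $D$ *$\tau$-convex* if it is a convex function of $\tau$ on every segment. The $\tau$-convex functions form a pairwise poorly convex family, since they all satisfy (2) with the weight determined by $\tau$.

For $a\in\mathbb R$ define
$$\ell_a=v-2au+a^2=w+(u-a)^2,\qquad h_a=3r-4\ell_a^{-1/2},$$
where $\ell_a^{-1/2}$ is given the value $0$ at $o$. Note that $0\le\ell_a^{-1/2}\le r\le1$.

**LEMMA 5.** *The functions $r$, $r^2$ and $h_a$ are $\tau$-convex.*

*Proof.* They are continuous along every segment, so it suffices to consider points other than $o$. Primes denote derivatives in $t$. Write $\ell=\ell_a$ and $k=u'$. Then $k$ and $\ell'$ are constant, and $w''=-2k^2$.

The derivative $dr/d\tau=-w'/2$ is nondecreasing. So $r$ is $\tau$-convex, and hence so is $r^2$. Next,
$$\frac{dh_a}{d\tau}=-\frac32w'+2\ell'\Big(\frac w\ell\Big)^{3/2}.$$
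From $w/\ell=1-(u-a)^2/\ell$ we obtain
$$\ell'\Big(\frac w\ell\Big)'=\Big(\frac{(u-a)\ell'}{\ell}-k\Big)^2-k^2\ge-k^2.$$
Since $w\le\ell$, it follows that
$$\Big(\frac{dh_a}{d\tau}\Big)'\ge3k^2-3k^2\Big(\frac w\ell\Big)^{1/2}\ge0.\qquad ■$$

For $x=[u,r]$ and $y=[a,s]$ in $D$, define
$$G(x,y)=r^2+2s\,h_a(x)+s^2=(r-s)^2+8s\,\big(r-\ell_a(x)^{-1/2}\big). \tag{6}$$
This does not depend on $a$ when $s=0$. We have $0\le G\le8$ and $G(y,y)=0$. By Lemma 5, the family $\mathcal G=\{G(\cdot,y):y\in D\}$ is pairwise poorly convex.

Write $\omega(\eta)=5\eta^{1/8}$. For a Borel probability distribution $\nu$ on $D$, put $G(x,\nu)=\int G(x,y)\,d\nu(y)$.

**LEMMA 6.** *The function $G$ has the following properties.*

- (a) *It is lower semicontinuous on $D\times D$.*
- (b) *$|G(x,y)-G(x,y')|\le8\,d(y,y')$.*
- (c) *Any two $\eta$-minimizers $x_0,x_1$ of $G(\cdot,\nu)$ satisfy $d(x_0,x_1)\le\omega(\eta)$.*
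- (d) *If $x$ is an $\eta$-minimizer of $G(\cdot,\nu)$ and $\int d(\cdot,y)\,d\nu\le\kappa$, then $d(x,y)\le\omega(\eta+16\kappa)$.*

*Proof.* (a) The function is continuous where neither argument is $o$, and it has its minimum at $(o,o)$. Consider a sequence converging to a pair with exactly one entry equal to $o$. We have
$$G=r^2+6rs+s^2-8s\ell_a^{-1/2},\qquad s\ell_a^{-1/2}\le\min\{rs,\,|u-a|^{-1}\}.$$
Every subsequence has a further subsequence along which $rs\to0$ or $|u-a|\to\infty$. So the negative term tends to $0$. The other terms are lower semicontinuous.

(b) We have $|\partial G/\partial s|=|2h_a+2s|\le8$. Also $|\partial\ell_a^{-1/2}/\partial a|\le1$ and $0\le\ell_a^{-1/2}\le1$. Hence replacing $a$ by $a'$ changes $G$ by at most $8s\,e(a,a')$.

(c) We may assume that $\eta\le1$. Let $x_j=[u_j,r_j]$ with $r_0\le r_1$. Let $m$ be a point of the segment $[x_0,x_1]$, and write $\tau(m)=(1-q)\tau(x_0)+q\tau(x_1)$. The function $G(\cdot,\nu)-r^2$ is $\tau$-convex, and $G(m,\nu)\ge\inf G(\cdot,\nu)$. Therefore
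$$(1-q)r_0^2+qr_1^2-r(m)^2\le\eta. \tag{7}$$
For $q=1/2$, Lemma 5 gives $r(m)\le(r_0+r_1)/2$, so (7) yields $r_1-r_0\le2\sqrt\eta$. This suffices if $r_0=0$.

Otherwise let $m$ be the midpoint in the coordinates $(u,v)$, and let $e=e(u_0,u_1)$. Then
$$w(m)=\frac{w(x_0)+w(x_1)}2+\frac{(u_0-u_1)^2}4\ge r_1^{-2}+\frac{e^2}4.$$
Together with (7) this gives
$$\frac{(r_1e)^4}5\le\frac{r_1^4e^2}{4+r_1^2e^2}\le r_1^2-r(m)^2\le r_1^2-r_0^2+\eta\le5\sqrt\eta.$$
Thus $d(x_0,x_1)\le2\sqrt\eta+\sqrt5\,\eta^{1/8}\le\omega(\eta)$.

(d) By (b), $G(\cdot,\nu)$ and $G(\cdot,y)$ differ by at most $8\kappa$. So $x$ is an $(\eta+16\kappa)$-minimizer of $G(\cdot,y)$, while $y$ is a minimizer. Apply (c) to the distribution concentrated at $y$. ■

**REMARK 2.** By Lemma 6(c), the sets $M(G(\cdot,[k,1]),\eta)$, $k\in\mathbb Z$, are pairwise disjoint for small $\eta$. So $\mathcal G$ is admissible but not finitely dominated. Finite domination is unaffected by relabelling the points. By Lemma 2(B), no bijection of $D$ onto a finite-dimensional compact convex set can therefore make all members of $\mathcal G$ convex.

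**7. Application to two-person games.** The game in Theorem 2 has many players. With the family $\mathcal G$, two are enough.

**THEOREM 3.** *Let $X$ and $Y$ be compact convex subsets of euclidean spaces, each of dimension at least $2$. Then there is a strongly unsolvable two-person game on $X\times Y$ whose losses are bounded and jointly lower semicontinuous, and whose loss families are pairwise poorly convex.*

*For $X=Y=D$, the members of both loss families can moreover be taken continuous on $D\setminus\{o\}$ and continuous along every segment.*

*Proof.* Each of $X$ and $Y$ contains a two-dimensional disc, which we identify with $D$ (taking $D$ itself when $X=Y=D$). Let $\pi$ denote the nearest-point projection onto it. For $x\in X$ and $y\in D$, put
$$G_X(x,y)=\begin{cases}G(x,y), & x\in D,\\ 9+\operatorname{dist}(x,D), & x\notin D,\end{cases}$$
and define $G_Y$ likewise. Both functions are bounded and lower semicontinuous.

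The family $\{G_X(\cdot,y)\}$ is pairwise poorly convex. If $u_1,u_3\in D$, then (2) follows from Lemma 5. If both lie outside $D$, the euclidean weight works, since $G_X(\cdot,y)\le9+\operatorname{dist}(\cdot,D)$ and the distance is convex. If exactly one lies outside $D$, the common value of all the functions at that point exceeds $\sup_yG_X(u_2,y)$, so a weight close to $1$ on that point works. The same applies to $G_Y$.

Let $R=\sup G_Y$ and define
$$L_1(x,y)=G_X(x,\pi y),\qquad L_2(x,y)=G_Y(y,\varphi(\pi x))+R\cdot\mathbf 1\{\pi x\ne o\}.$$
The last term does not affect the incentives of player 2. It makes $L_2$ lower semicontinuous at the points with $\pi x=o$; at all other points $\varphi\circ\pi$ is continuous. The stated regularity properties now follow from Section 6.

Suppose $(\mu,\nu)$ is an $\varepsilon$-equilibrium with $\varepsilon<1$, and put $\eta=\sqrt\varepsilon$. Let $A$ and $B$ be the sets of $\eta$-minimizers of $L_1(\cdot,\nu)$ and $L_2(\mu,\cdot)$. Both lie in $D$. They are the sets of $\eta$-minimizers of $G(\cdot,\nu')$ and $G(\cdot,\mu')$, where $\nu'$ and $\mu'$ are the distributions of $\pi y$ and $\varphi(\pi x)$.

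Choose $x_0\in A$ and $y_0\in B$, and put $\kappa=\omega(\eta)+\eta$. By (1), $\mu(A)\ge1-\eta$ and $\nu(B)\ge1-\eta$. Lemmas 6(c) and 3 then give
$$\int d(\cdot,y_0)\,d\nu'\le\kappa,\qquad\int d(\cdot,\varphi(x_0))\,d\mu'\le8\kappa.$$
By Lemmas 3 and 6(d),
$$\frac1{12}\le d(x_0,y_0)+d(y_0,\varphi(x_0))\le\omega(\eta+16\kappa)+\omega(\eta+128\kappa).$$
The right side tends to $0$ with $\varepsilon$. So no $\varepsilon$-equilibrium exists for small $\varepsilon$. ■

**REMARK 3.** The payoffs $K_i=-L_i$ satisfy every assumption of Theorems 15 and 16 of Radzik (2020) except the existence of an equilibrium. That assumption cannot be removed even if only $\varepsilon$-equilibria are sought.

**THEOREM 4.** *Let $X_1,\dots,X_N$, $N\ge2$, be nonempty compact convex subsets of euclidean spaces. Every game on these sets with admissible loss families is solvable if and only if at most one $X_i$ has dimension greater than $1$.*

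*Proof.* (⇐) Number the players so that $\dim X_i\le1$ for $i<N$, and apply Theorem 1 in case (C).

(⇒) If two of the sets have dimension at least $2$, let their owners play the game of Theorem 3, and give all other players zero losses. This game is not solvable. ■

**8. Concluding remarks.** For admissible families, existence of approximate equilibria in all the games they generate is equivalent to finite domination. Continuity, convexity or dimension one each ensure this property. In the plane, discontinuity at a single boundary point can destroy it.

In Sections 3 and 5, poor convexity was used only through Proposition 1. Theorems 1 and 2 therefore remain true if pairwise poor convexity is replaced by quasi-convexity of all finite mixtures.

The number of players in the proof of Theorem 2 depends on the family. We do not know whether a fixed number always suffices, nor which admissible families guarantee solvability of all two-person games.
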